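# Hard Stability Guarantees from Soft Ones, at the Optimal Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft stability tests an explanation against random additions of features, and hard stability tests it against the worst ones. We prove that the first implies the second, up to two unavoidable exceptions: a rare set of masks and a few influential features. Suppose explanations select features independently, and randomly adding a constant fraction of the features seldom changes the prediction. Then the classifier agrees, on most explanations, with one that is hard-stable at radius $\Omega(\sqrt k)$ against all additions avoiding a fixed set of $k$ features. This holds for every $k$, with constants independent of the number of features $n$ and of the number of classes. The radius is optimal, and a converse turns the result into a characterization of noise-stable Boolean functions. For an arbitrary classifier, any fixed amount of mild smoothing suffices for radius $\Omega(\sqrt n)$ at fixed margin, once the explanation is suitably completed. The optimal surrogate needs polynomially many model evaluations but exponential time. In polynomial time we obtain a smaller polynomial radius.

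## 1. Introduction

A feature attribution explains a prediction by selecting part of the input. Such an explanation is hard to trust if revealing a few more features overturns the prediction. Xue et al. (2023) formalized the desired property, now called *hard stability*, and certified it for classifiers that keep each feature with probability $\lambda$. Their certified radius is at most $1/(2\lambda)$. A large radius therefore requires discarding almost the whole input.

Jin et al. (2025) proposed *soft stability*, which measures how often random additions preserve the prediction. It can be estimated by sampling from an unmodified model. They found soft radii up to two orders of magnitude larger than certified hard radii, and observed that mild smoothing improves them further.

This leaves two basic questions. Does a soft certificate say anything about worst-case perturbations? And is heavy smoothing really the price of a large hard radius? We answer both for explanations whose features are selected independently.

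**Soft Stability Implies Hard Stability** A classifier with soft radius $\Omega(n)$ can be changed on a small fraction of masks to have hard radius $\Omega(\sqrt k)$ outside $k$ features. This also constrains the *original* classifier: a successful attack within that radius must noticeably change the distribution of masks (Section 3).

**Mild Smoothing Suffices** For every classifier and every $\lambda<1$, the smoothed model is close to one with Lipschitz constant $O(1/\sqrt n)$, on suitable random completions of any given explanation. No feature needs to be excepted (Section 4).

**Matching Limits** For a soft radius $\eta n$, the guaranteed hard radius is $\sqrt k\,e^{-\Theta(1/\eta)}$, and this cannot be improved. A converse shows that our conclusion is equivalent to noise stability in the sense of Benjamini et al. (1999) (Section 5).

## 2. Background and Overview

### 2.1. Populations of Explanations

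Fix a model and an input $x$. For a mask $\alpha\in\{0,1\}^n$, let $f(\alpha)\in[m]$ be the label predicted on $x\odot\alpha$. A *score function* $g:\{0,1\}^n\to\mathbb R^m$ predicts its largest coordinate. Its *margin* is the gap between the two largest coordinates. Vector norms are Euclidean.

For a single explanation, a constant classifier is a perfectly stable surrogate. A meaningful surrogate must be faithful on many explanations at once. We therefore draw $\alpha$ from a *population* $\mu=\bigotimes_i\mathrm{Bern}(\pi_i)$.

Features with $\pi_i=1$ form the *core*. Additions never affect them, so we omit them except in Section 4.3. For $p\in(0,1/2]$, the population is *$p$-regular* if every other $\pi_i$ lies in $[p,1-p]$. Examples include random baselines, top-ranked features with random padding, and masks sampled from clipped attribution scores.

### 2.2. Hard Stability, Soft Stability, and Hardening

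**Definition 2.1** (Stability; Xue et al., 2023; Jin et al., 2025). Let $\Delta_r(\alpha)$ consist of the masks obtained by adding at most $r$ features to $\alpha$. The *stability rate* $\tau_r(\alpha)$ is the fraction of them with the same prediction as $\alpha$. The explanation is *hard-stable* at radius $r$ if $\tau_r(\alpha)=1$.

**Definition 2.2** (Instability). Draw $\alpha\sim\mu$ and $\beta\sim\mathrm{Bern}(\eta)^n$ independently. Let $\tilde\alpha$ redraw each feature of $\alpha$ from $\mu$, independently with probability $\eta$. The *soft instability* and the *noise sensitivity* are
$$\iota_\eta(f)=\Pr[f(\alpha\vee\beta)\ne f(\alpha)],\qquad \mathrm{NS}_\eta(f)=\Pr[f(\tilde\alpha)\ne f(\alpha)].$$

By Hoeffding's inequality, both can be estimated from a number of samples independent of $n$. They are controlled by the stability rates as follows.

**Lemma 2.3** (From Rates to Noise). *Let $\mu$ be $p$-regular.*

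*(a) For every $\eta\in(0,1)$, $\mathrm{NS}_\eta(f)\le2\iota_\eta(f)$.*

*(b) If $1\le r\le pn/6$ and $\eta=r/(2n)$, then $\iota_\eta(f)\le2\,\mathbb E_\alpha\max_{j\le r}(1-\tau_j(\alpha))+2e^{-r/6}$.*

For weights $w\in[0,\infty)^n$, write $\mathrm{dist}_w(\alpha,\alpha')=\sum_{i:\alpha_i\ne\alpha_i'}w_i$. A score function is *$w$-Lipschitz* if $|g_y(\alpha)-g_y(\alpha')|\le\mathrm{dist}_w(\alpha,\alpha')$ for all masks and all classes $y$.

**Definition 2.4** (Hardening). The classifier $f$ is *$(w,\varepsilon)$-hardenable* if there are a classifier $h$ and a set $G$ with $\mu(G)\ge1-\varepsilon$ such that
$$h(\alpha')=f(\alpha)\quad\text{whenever }\alpha\in G,\ \alpha'\ge\alpha,\ \mathrm{dist}_w(\alpha,\alpha')<1.$$
It is *hardenable to radius $r$ outside $J$*, with error $\varepsilon$, if this equality instead holds for all $\alpha\in G$ and all $\alpha'\in\Delta_r(\alpha)$ that add no feature of $J$.

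## 3. Certifying Hard Stability from Soft Stability

### 3.1. Challenges in Passing to the Worst Case

**Some Masks Must Be Changed** Take a constant classifier and switch its label on a random set of masks of density $n^{-1/2}$. Its expected soft instability is at most $2n^{-1/2}$. Yet almost every explanation can be overturned by one added feature.

**Some Features Must Be Excepted** The classifier $f(\alpha)=\alpha_1$ has soft instability at most $\eta$. Every faithful surrogate remains sensitive to the first feature.

**Low Degree Is Not Enough** Write uniform features as signs and split them into blocks of size $b$, with block sums $X_j$. The quadratic $\sum_j(X_j^2-b)/\sqrt{nb}$ has constant variance and equal influences. Filling one block of size $b\approx n^{1/3}$ nevertheless moves it by a constant. Removing high-order interactions therefore does not by itself give radius $\sqrt n$.

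### 3.2. The Hardening Theorem

**Theorem 3.1** (Soft Implies Hard). *Let $\mu$ be $p$-regular, let $\eta,\varepsilon\in(0,1)$, and let $0<\delta\le\varepsilon/64$. Suppose that $\iota_\eta(f)\le\delta$, or merely that $\mathrm{NS}_\eta(f)\le2\delta$. Put*
$$d=\Big\lceil\frac{128\,\delta}{\eta\varepsilon}\Big\rceil,\qquad K=\frac{4d\,(9/p)^{d/2}}{\sqrt\varepsilon}.$$
*There are weights $w$ with $\|w\|\le K$, a set $G$ with $\mu(G)\ge1-\varepsilon$, and a $(w/4)$-Lipschitz score function $g$ that predicts $f(\alpha)$ with margin at least $1/2$ at every $\alpha\in G$. Consequently:*

*(a) If $\alpha\in G$ and $\mathrm{dist}_w(\alpha,\alpha')<1$, then $g$ predicts $f(\alpha)$ at $\alpha'$.*

*(b) If $\alpha,\alpha'\in G$ and $\mathrm{dist}_w(\alpha,\alpha')<1$, then $f(\alpha)=f(\alpha')$.*

*(c) For every $k\le n$, $f$ is hardenable with error $\varepsilon$ to radius $\lfloor\sqrt k/K\rfloor$ outside the set $J_k$ of the $k$ heaviest features.*

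The Lipschitz bound holds at every mask, and part (a) covers removals as well as additions. Excepting one percent of the features gives radius $\Omega(\sqrt n)$. If $f$ and $\mu$ are invariant under a transitive group of feature permutations, our weights are all equal. Every radius below $\sqrt n/K$ is then attained with no excepted feature.

Part (b) says that one fixed set of rare masks meets every short perturbation that changes the label. This gives a guarantee that involves no surrogate.

**Corollary 3.2** (Successful Attacks Are Visible). *In the setting of Theorem 3.1, let any randomized adversary, with full knowledge of $f$, turn $\alpha\sim\mu$ into $\alpha'$ with $\mathrm{dist}_w(\alpha,\alpha')<1$. If $\nu$ is the law of $\alpha'$, then*
$$\Pr[f(\alpha')\ne f(\alpha)]\le\varepsilon+\sqrt{\varepsilon\,\big(1+\chi^2(\nu\|\mu)\big)}.$$

*Proof.* A change of label forces $\alpha\notin G$ or $\alpha'\notin G$. Bound $\nu(G^c)$ by Cauchy–Schwarz. □

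## 4. Mild Smoothing Suffices for Hard Stability

Multiplicative smoothing replaces a score function $F$ by $M_\lambda F(\alpha)=\mathbb E_{z\sim\mathrm{Bern}(\lambda)^n}F(\alpha\odot z)$. Jin et al. (2025) showed that this damps the Fourier spectrum exponentially. We show that such damping has worst-case consequences.

### 4.1. Summary of Main Theoretical Findings

> **(Finding 1)** A low-degree function can be modified slightly so that each feature's *largest* effect is at most a dimension-free multiple of its original *root-mean-square* effect.

> **(Finding 2)** After smoothing, the influential features can be absorbed into the explanation. Absorbing at most $k$ of them leaves only effects of size $O(1/\sqrt k)$.

> **(Finding 3)** Hence every $\lambda<1$ supports a hard radius of order $\sqrt n$. The certificate of Xue et al. (2023) is vacuous for $\lambda>1/2$.

### 4.2. General Results via Boolean Function Analysis

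Let $D_iP(\alpha)=P(\alpha^{i\to1})-P(\alpha^{i\to0})$, and define the root-mean-square effect $s_i(P)=(\mathbb E\|D_iP\|^2)^{1/2}$.

**Theorem 4.1** (Low Degree Implies Bounded Differences). *Let $\mu$ be $p$-regular. Let $P:\{0,1\}^n\to\mathbb R^m$ have degree at most $d$, where $d\ge1$, with $\mathbb E\|P\|^2\le1$. For $\theta>0$, put*
$$B=9/p,\qquad L^2=\frac{dB^{d-1}}{16\,\theta},\qquad c_i=L\,s_i(P).$$
*Then $\|c\|^2\le d^2B^d/(72\theta)$, and some $c$-Lipschitz $g$ satisfies $\mathbb E\|P-g\|^2\le\theta$.*

Such a $g$ is a function to which the bounded differences inequality (McDiarmid, 1989) applies with a dimension-free constant. Appendix A.3 shows that the theorem contains the Benjamini–Kalai–Schramm criterion for noise sensitivity.

### 4.3. Hard Stability Without Excepted Features

A feature already in the explanation cannot be added by an adversary. Including influential features may, however, make other features influential. We resolve this circularity with a fixed point.

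**Theorem 4.2** (Mild Smoothing Suffices). *Let $F$ be any score function with $\|F(\alpha)\|\le1$ everywhere, and let $\alpha_0$ be any explanation. Let $\lambda,\varepsilon\in(0,1)$, $p\in(0,1/2]$ and $k\ge1$. Put*
$$b=\min(\lambda p,1-\lambda),\qquad d=\Big\lceil\frac{\log(4/\varepsilon)}{\log(1/\lambda)}\Big\rceil,\qquad C=\frac{d\,(9/b)^{(d+1)/2}}{\sqrt\varepsilon}.$$
*There are a population $\mu$ with $\pi\in[p,1]^n$ and a score function $g$ such that:*

*(a) $\pi_i=1$ on $\alpha_0$, and $\pi_i=p$ for all but at most $k$ other features;*

*(b) $\mathbb E_\mu\|g-M_\lambda F\|^2\le\varepsilon$;*

*(c) changing any one feature of any mask changes each score of $g$ by at most $C/\sqrt k$.*

To read off a radius, fix $\gamma>0$. By Markov's inequality, $\|g-M_\lambda F\|\le\gamma/4$ outside a set of probability $16\varepsilon/\gamma^2$. Wherever this holds and $M_\lambda F$ has margin at least $\gamma$, the function $g$ makes the same prediction with margin at least $\gamma/2$. That prediction is hard-stable, in the sense of Definition 2.1, at every radius
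$$r<\frac{\gamma\sqrt k}{4C}.$$
For $k=pn$, the completion adds at most $2pn$ features on average, and the radius is $\Omega(\sqrt n)$.

## 5. Optimality and Computational Cost

**Result 1: Hardening Characterizes Noise Stability**

**Theorem 5.1** (Converse). *Suppose $f$ is $(w,\varepsilon)$-hardenable. Let $\tilde\alpha$ redraw each feature $i$ of $\alpha\sim\mu$ independently with probability $\eta_i$. Then*
$$\Pr[f(\tilde\alpha)\ne f(\alpha)]\le2\varepsilon+\sum_i\eta_iw_i^2.$$

Taking $\eta_i=1$ and $w_i=1/r$ recovers the known limit $r=O(\sqrt n)$ for every classifier far from constant. Taking $\eta_i=\eta$ and combining with Theorem 3.1 gives an equivalence.

**Corollary 5.2** (Characterization). *For a family of classifiers on $p$-regular populations of arbitrary dimensions, the following are equivalent:*

*(i) $\sup_f\mathrm{NS}_\eta(f)\to0$ as $\eta\to0$.*

*(ii) For each $\varepsilon>0$ there is a $K$ such that every $f$ in the family is $(w,\varepsilon)$-hardenable for some $w$ with $\|w\|\le K$.*

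**Result 2: The Exchange Rate Is Tight** For fixed $p,\delta,\varepsilon$, Theorem 3.1 gives radius $\sqrt k\,e^{-O(1/\eta)}$. Both the square root and the exponential are necessary.

**Theorem 5.3** (Sharpness). *There is an absolute constant $N_0$ with the following property. Let $\delta\in(0,1)$, $0<\eta\le\delta^3/2048$, and let $N\ge\max(N_0,64/\delta^2)$ be an integer. Put $\ell=\lfloor\delta/\eta\rfloor$, $k=2^{\ell-1}N$ and $n=4k+\ell$. Under the uniform population, some $f$ has $\iota_\eta(f)\le\delta$, and yet every hardening of $f$ to radius $r$ outside at most $k$ features, with error at most $1/32$, satisfies*
$$r\le4\sqrt k\;2^{-\ell/2}.$$

Thus the critical soft radius has order $n/\log n$. A large enough multiple of it guarantees a polynomial hard radius outside a constant fraction of the features. With $N$ fixed, the example has soft radius $\Theta(n/\log n)$ and bounded hard radius.

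**Result 3: Feature Effects Govern the Radius of Each Classifier** Let $F$ be the one-hot encoding of $f$, and let $F^{\le d}$ be its Fourier truncation to degree $d$. With $s_i=s_i(F^{\le d})$, define
$$\Gamma(t)=\sum_{i:\,s_i>t}\pi_i(1-\pi_i)\,s_i^2.$$

**Theorem 5.4** (No Excepted Features). *Assume the setting of Theorem 3.1, take $J=\emptyset$, and let $t>0$.*

*(a) If $\Gamma(t)\le\varepsilon/64$, then $f$ is hardenable with error $2\varepsilon$ to every radius $r<1/(Kt)$.*

*(b) If $f$ is hardenable with error $\varepsilon'$ to radius $r\ge1$, then $\Gamma(6/r)\le8d\varepsilon'$.*

So, up to dimension-free factors in the radius and the error, a soft-stable classifier attains radius $r$ exactly when the features with effect above $1/r$ carry little total weight.

**Result 4: Polynomially Many Evaluations Suffice**

**Theorem 5.5** (Cost). *Assume the setting of Theorem 3.1, with $d$ fixed and $\zeta\in(0,1)$. From $\lceil64(n+1)^d/(\varepsilon\zeta)\rceil$ evaluations of $f$, one can compute in polynomial time a score function $\tilde P$ of degree at most $d$ such that, with probability at least $1-\zeta$:*

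*(a) Theorem 3.1 holds with error $2\varepsilon$ and the same $K$, for weights computed from $\tilde P$ in polynomial time and a surrogate $g$ determined by $\tilde P$ alone.*

*(b) For every $k\ge1$, on a set of masks of probability at least $1-\varepsilon$, $\tilde P$ predicts $f(\alpha)$, and a polynomial-time test certifies this prediction at every radius below $\kappa k^{1/(2d+2)}$ outside $J_k$. Here $\kappa>0$ depends only on $d,p,\varepsilon$.*

## 6. Related Work

**Certifying Feature Attributions** Hard stability and multiplicative smoothing are due to Xue et al. (2023). Soft stability and its spectral analysis are due to Jin et al. (2025). Related ablation-based certificates appear in Lee et al. (2019), Levine and Feizi (2020), and Wang and Jia (2026). At a fixed noise level and confidence, these certificates do not grow with the dimension.

**Structure of Noise-Stable Functions** Friedgut (1998) and Bourgain (2002) approximate functions by juntas, under hypotheses that exclude majority. Benjamini et al. (1999) relate the noise stability of monotone functions to correlation with a halfspace. Mossel and Neeman (2018) extend this to general functions after a random restriction. Those two results give correlation. Corollary 5.2 gives approximation to any accuracy, with no monotonicity or restriction.

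**Lipschitz Approximation** Ambrosio et al. (2018) prove dimension-free Lipschitz approximation in Gaussian space for the Euclidean metric. A bounded Euclidean Lipschitz constant still lets one feature have constant effect, so it gives no growing Hamming radius. Our auxiliary Lemma A.1 is an analogue of the directed Poincaré inequalities of Ferreira Pinto (2024) and Fei and Ferreira Pinto (2025), and of dimension reduction in Lipschitz testing (Jha and Raskhodnikova, 2013; Berman et al., 2014). We prove it in full and do not count it among our contributions.

**Random and Adversarial Perturbations** Fawzi et al. (2016) relate the two kinds of robustness under a curvature assumption on the decision boundary. The $O(\sqrt n)$ limit follows from isoperimetry (Diochnos et al., 2018). Tramèr (2022) relates the detection of attacks to robust classification, much as parts (b) and (a) of Theorem 3.1 are related.

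**Regularity and One-Sided Noise** The usual regularity lemma restricts influential coordinates to random values (Jones, 2016). Completing an explanation can only include features, which is why Theorem 4.2 uses a fixed point. The spectral calculation for one-sided noise is standard (Lifshitz, 2020).

## 7. Discussion

**What Is Certified** The hard radius belongs to a surrogate that is faithful on most of the population. Section 3.1 shows that it cannot belong to the original model in general. For that model, the guarantees are Theorem 3.1(b) and Corollary 3.2. In Theorem 4.2, the completed explanation may have a different prediction from $\alpha_0$.

**What Remains Open** We do not obtain the optimal radius in polynomial time. The surrogate solves a convex program with $m2^n$ variables, and the fixed point in Theorem 4.2 is nonconstructive. Our proofs also use independence of the selected features. Finally, the constants are far too large to give useful certificates for a few hundred image patches.

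## 8. Conclusion

At a linear radius, soft stability carries worst-case information. It forces the classifier to be close to one whose hard radius has the largest order that the geometry of the cube permits, once a small fraction of the features is excepted. Mild smoothing produces the same structure in any classifier.

## References

L. Ambrosio, E. Bruè, and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 1999.

P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.

D. Diochnos, S. Mahloujifar, and M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*, 2018.

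I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.

A. Fawzi, S.-M. Moosavi-Dezfooli, and P. Frossard. Robustness of classifiers: From adversarial to random noise. *NeurIPS*, 2016.

Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. *RANDOM*, 2025.

R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. *FOCS*, 2024.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.

H. Jin, A. Xue, W. You, S. Goel, and E. Wong. Probabilistic stability guarantees for feature attributions. arXiv:2504.13787, 2025.

C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.

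G.-H. Lee, Y. Yuan, S. Chang, and T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.

N. Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*, 2020.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

E. Mossel and J. Neeman. Noise stability and correlation with half spaces. *Electronic Journal of Probability*, 2018.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

Y. Wang and J. Jia. EnsembleSHAP: Faithful and certifiably robust attribution for random subspace method. arXiv:2603.30034, 2026.

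A. Xue, R. Alur, and E. Wong. Stability guarantees for feature attributions with multiplicative smoothing. *NeurIPS*, 2023.

## A. Analysis of Low-Degree Functions

Write $v_i=\pi_i(1-\pi_i)$ and $\chi_S=\prod_{i\in S}(\alpha_i-\pi_i)/\sqrt{v_i}$. These functions form an orthonormal basis, so $P=\sum_S\widehat P(S)\chi_S$ with $\widehat P(S)\in\mathbb R^m$. For $i\in S$ we have $D_i\chi_S=\chi_{S\setminus i}/\sqrt{v_i}$, and otherwise $D_i\chi_S=0$. Hence, if $P$ has degree at most $d$,
$$\sum_iv_i\,s_i(P)^2=\sum_S|S|\,\|\widehat P(S)\|^2\le d\,\mathbb E\|P\|^2.\tag{1}$$

For a $p$-regular population, $v_i\ge p/2$. We also use hypercontractivity (O'Donnell, 2014, Theorem 10.21, with exponent 4): under such a population, every real function $h$ of degree at most $j$ satisfies
$$\mathbb Eh^4\le(9/p)^j\,(\mathbb Eh^2)^2.\tag{2}$$

### A.1. Removing Large Differences

**Lemma A.1.** *Let $\pi\in(0,1)^n$, $c\in[0,\infty)^n$ and $h:\{0,1\}^n\to\mathbb R$. Some $c$-Lipschitz $g$ satisfies*
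$$\mathbb E(h-g)^2\le\sum_iv_i\,\mathbb E\big(|D_ih|-c_i\big)_+^2.$$

*Proof.* Work in the finite-dimensional space $L^2(\mu)$, with norm $\|\cdot\|_\mu$. Define
$$\psi_i(t)=\operatorname{sign}(t)\,(|t|-c_i)_+,\qquad \Psi(u)=\Big(\sum_iv_i\,\mathbb E\,\psi_i(D_iu)^2\Big)^{1/2}.$$
The function $\psi_i$ is nondecreasing and is the derivative of $\psi_i^2/2$. The zeros of $\Psi$ are exactly the $c$-Lipschitz functions.

Put $e_i=\psi_i(D_iu)$, which does not depend on $\alpha_i$. For every function $\varphi$, we have $v_i\,\mathbb E[e_iD_i\varphi]=\mathbb E[(\alpha_i-\pi_i)e_i\varphi]$. So the gradient of $\Psi^2/2$ at $u$ is
$$Z=\sum_i(\alpha_i-\pi_i)\,e_i.$$
The diagonal terms of $\mathbb EZ^2$ sum to $\Psi(u)^2$. For $i\ne j$, integrating over $\alpha_i$ and $\alpha_j$ gives
$$\mathbb E\big[(\alpha_i-\pi_i)e_i\,(\alpha_j-\pi_j)e_j\big]=v_iv_j\,\mathbb E[D_je_i\cdot D_ie_j].$$
Since $\psi_i$ and $\psi_j$ are nondecreasing, each of $D_je_i$ and $D_ie_j$ is zero or has the sign of $D_iD_ju$. Their product is therefore nonnegative. Thus $\|Z\|_\mu\ge\Psi(u)$, and $\|\nabla\Psi(u)\|_\mu\ge1$ whenever $\Psi(u)>0$.

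We finish with the variational argument of Ekeland (1974). Fix $a\in(0,1)$, and let $u$ minimize the continuous, coercive function $\Psi(u)+a\|u-h\|_\mu$. Suppose $\Psi(u)>0$. A step of length $t$ against the gradient lowers the first term by at least $t-o(t)$ and raises the second by at most $at$. This contradicts minimality.

So $u$ is $c$-Lipschitz, and comparison with $h$ gives $a\|u-h\|_\mu\le\Psi(h)$. The $c$-Lipschitz functions form a closed set, so letting $a\to1$ proves the claim. □

### A.2. Proof of Theorem 4.1

Write $s_i=s_i(P)$. For $t>0$ we have $(|z|-t)_+\le z^2/(4t)$. Each $D_iP_y$ has degree at most $d-1$, so (2) gives
$$\sum_y\mathbb E\big(|D_iP_y|-t\big)_+^2\le\frac{B^{d-1}}{16t^2}\sum_y\big(\mathbb E(D_iP_y)^2\big)^2\le\frac{B^{d-1}s_i^4}{16t^2}.\tag{3}$$
Apply Lemma A.1 to each class, with $c_i=Ls_i$. Features with $s_i=0$ contribute nothing. By (3) and (1), the total error is at most
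$$\frac{B^{d-1}}{16L^2}\sum_iv_is_i^2\le\frac{dB^{d-1}}{16L^2}=\theta.$$
Finally, $\sum_is_i^2\le2d/p$, so $\|c\|^2\le2dL^2/p=d^2B^d/(72\theta)$. □

### A.3. Recovering the Benjamini–Kalai–Schramm Criterion

Let $\mu$ be uniform and let $f$ take values in $\{0,1\}$. Write $\mathrm{Inf}_i=\mathbb E|D_if|$, and let $P$ be the part of $f$ on levels $1,\dots,d$. Take $g$ from Theorem 4.1. Expanding in martingale differences gives
$$\mathrm{Cov}(f,g)=\tfrac14\sum_i\mathbb E\big[\mathbb E(D_if\mid\alpha_{<i})\,\mathbb E(D_ig\mid\alpha_{<i})\big]\le\tfrac14\sum_ic_i\,\mathrm{Inf}_i.$$
Hence $\mathbb EP^2=\mathrm{Cov}(f,P)\le\sqrt\theta+\frac14\|c\|\,(\sum_i\mathrm{Inf}_i^2)^{1/2}$. If $\sum_i\mathrm{Inf}_i^2\to0$ along a sequence of functions, the Fourier weight on every fixed positive level therefore tends to zero.

## B. Analysis of Soft Stability

Let $F$ be the one-hot encoding of $f$. Then $\sum_S\|\widehat F(S)\|^2=1$ and
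$$1-\mathrm{NS}_\eta(f)=\sum_S(1-\eta)^{|S|}\|\widehat F(S)\|^2.\tag{4}$$

### B.1. Proof of Lemma 2.3

(a) Put $\alpha'=\alpha\vee\beta$. Let $\alpha^*$ be a conditionally independent copy of $\alpha$ given $\alpha'$. A union bound gives $\Pr[f(\alpha^*)\ne f(\alpha)]\le2\iota_\eta(f)$.

The pairs $(\alpha_i,\alpha_i^*)$ are independent, and both entries have mean $\pi_i$. With $\pi_i'=\pi_i+(1-\pi_i)\eta$, both entries equal 1 with probability $\pi_i^2/\pi_i'$. Their correlation is therefore $\rho_i=(1-\eta)\pi_i/\pi_i'$, which lies in $[0,1-\eta]$. By (4),
$$1-2\iota_\eta(f)\le\mathbb E\langle F(\alpha),F(\alpha^*)\rangle=\sum_S\|\widehat F(S)\|^2\prod_{i\in S}\rho_i\le1-\mathrm{NS}_\eta(f).$$

(b) Let $M$ count the features absent from $\alpha$, and let $j$ count those added by $\beta$. Chernoff bounds give $\Pr[M<pn/2]\le e^{-pn/8}\le e^{-r/6}$ and $\Pr[j>r]\le e^{-r/6}$.

Outside these events, $j\le M/3$. Then $\binom M{t-1}\le\frac12\binom Mt$ for $1\le t\le j$, so additions of exactly $j$ features form at least half of $\Delta_j(\alpha)$. Given $\alpha$ and $j$, the added set is uniform. It thus changes the label with probability at most $2(1-\tau_j(\alpha))$. □

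### B.2. Proof of Theorem 3.1

By Lemma 2.3(a), either hypothesis gives $\mathrm{NS}_\eta(f)\le2\delta$. Put $\theta=\varepsilon/64$ and $P=F^{\le d}$. Note that $\delta\le\theta$ and $\eta(d+1)\ge2\delta/\theta$. From (4) and the inequality $(1-\eta)^j\le1/(1+j\eta)$,
$$\mathbb E\|F-P\|^2\le\frac{2\delta}{1-(1-\eta)^{d+1}}\le2\delta+\frac{2\delta}{\eta(d+1)}\le3\theta.\tag{5}$$
Take $c$ and $g$ from Theorem 4.1, and set $w=4c$. Then
$$\|w\|\le4dB^{d/2}\sqrt{\frac{64}{72\varepsilon}}\le K,\qquad\mathbb E\|F-g\|^2\le(\sqrt3+1)^2\theta\le\frac\varepsilon8.$$
Let $G=\{\alpha:\|F(\alpha)-g(\alpha)\|^2\le1/8\}$. Markov's inequality gives $\mu(G)\ge1-\varepsilon$. On $G$, the score of $f(\alpha)$ exceeds every other score by at least $1-\sqrt2\cdot\sqrt{1/8}=1/2$.

If $\mathrm{dist}_w(\alpha,\alpha')<1$, every score moves by less than $1/4$. This proves (a). Part (b) follows because $g$ also predicts $f(\alpha')$ when $\alpha'\in G$. Every weight outside $J_k$ is at most $K/\sqrt{k+1}$, which gives (c). □

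## C. Analysis of Smoothing

*Proof of Theorem 4.2.* For $\pi\in[p,1]^n$, let $\nu_\pi=\bigotimes_i\mathrm{Bern}(\lambda\pi_i)$. This is the law of $\alpha\odot z$, and it is $b$-regular even when some $\pi_i$ equal 1. Let $Q_\pi$ be the truncation of $F$ to degree $d$ in the Fourier basis of $\nu_\pi$. Put
$$\sigma_i(\pi)^2=\mathbb E_{\nu_\pi}\|D_iQ_\pi\|^2,\qquad t=\frac{2d}{bk}.$$
Each $\sigma_i$ is continuous in $\pi$. By (1), $\sum_i\sigma_i^2\le2d/b=kt$.

**Choosing the population.** Define a continuous map $\Phi:[p,1]^n\to[p,1]^n$ by $\Phi_i=1$ for $i$ in $\alpha_0$, and otherwise by
$$\Phi_i(\pi)=p+(1-p)\min\Big\{1,\big(\sigma_i(\pi)^2/t-1\big)_+\Big\}.$$
Brouwer's theorem gives a fixed point $\pi$. Let $\mu$ be its population, and write $Q=Q_\pi$.

Outside $\alpha_0$, $\pi_i>p$ implies $\sigma_i^2>t$. This can happen for at most $k$ features, which proves (a). Moreover, $\pi_i<1$ implies $\sigma_i^2<2t$.

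**Truncating.** Let $\chi_S$ now denote the basis of $\nu_\pi$. Then
$$M_\lambda\chi_S(\alpha)=\prod_{i\in S}\frac{\lambda(\alpha_i-\pi_i)}{\sqrt{\lambda\pi_i(1-\lambda\pi_i)}}.$$
Under $\mu$, the factors are independent and centered, with second moments $\lambda(1-\pi_i)/(1-\lambda\pi_i)\le\lambda$. So these products are orthogonal, and $P=M_\lambda Q$ satisfies
$$\mathbb E_\mu\|M_\lambda F-P\|^2\le\lambda^{d+1}\le\varepsilon/4.$$

**Hardening.** We have $D_iP(\alpha)=\lambda\,\mathbb E_z(D_iQ)(\alpha\odot z)$. Put $B=9/b$. Jensen's inequality, followed by (2) under $\nu_\pi$, gives
$$\sum_y\mathbb E_\mu(D_iP_y)^4\le B^{d-1}\sigma_i^4.$$
Restrict to the subcube where the core features of $\mu$ equal 1. Apply Lemma A.1 to each class, with every $c_i=C/\sqrt k$. Using $(|z|-c_i)_+\le z^2/(4c_i)$ and $v_i\le1/4$, we obtain $g$ with
$$\mathbb E_\mu\|P-g\|^2\le\frac{kB^{d-1}}{64C^2}\sum_{i:\,\pi_i<1}\sigma_i^4\le\frac{kB^{d-1}}{64C^2}\cdot2kt^2=\frac{d^2B^{d-1}}{8b^2C^2}\le\frac\varepsilon4.$$
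The triangle inequality gives (b). Extending $g$ to all masks by ignoring the core features gives (c). □

## D. Analysis of Optimality and Cost

### D.1. Proof of Theorem 5.1

Let $h$ and $G$ be as in Definition 2.4. If $\alpha,\alpha'\in G$ and $\mathrm{dist}_w(\alpha,\alpha')<1$, then $\alpha\vee\alpha'$ is an allowed perturbation of both. Hence
$$f(\alpha)=h(\alpha\vee\alpha')=f(\alpha').\tag{6}$$
The rest of the proof uses only that such pairs have equal labels.

Color each label red or blue by an independent fair coin. Let $u(\alpha)$ be the $w$-distance from $\alpha$ to the masks in $G$ with red labels, truncated at 1. Then $|D_iu|\le w_i$, so for every coloring
$$\mathbb E\big(u(\alpha)-u(\tilde\alpha)\big)^2=2\sum_S\Big(1-\prod_{i\in S}(1-\eta_i)\Big)\widehat u(S)^2\le2\sum_i\eta_iv_i\,\mathbb E(D_iu)^2\le\frac12\sum_i\eta_iw_i^2.$$

Suppose $\alpha,\tilde\alpha\in G$ have different labels. With probability $1/2$ their colors differ, and then (6) gives $|u(\alpha)-u(\tilde\alpha)|=1$. Averaging over colorings shows that such a pair occurs with probability at most $\sum_i\eta_iw_i^2$. At least one of the two masks lies outside $G$ with probability at most $2\varepsilon$. □

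### D.2. Proof of Theorem 5.3

The first $\ell$ features encode an address $a$. Each address owns two groups $U_a,V_a$ of $N$ features, and all groups are disjoint. Set $X_a=|\alpha\cap U_a|-|\alpha\cap V_a|$, and let $f=\mathbf 1[X_a>0]$ for the encoded address $a$.

**Soft stability.** Random additions change the address with probability at most $\ell\eta/2\le\delta/2$. Fix an address, and let $X$ and $X'$ be its count difference before and after the additions. Given $\alpha$, the variable $X'$ has mean $(1-\eta)X$ and variance at most $2N\eta$.

Put $t=\delta\sqrt N/8$. Each value of $X$ has probability at most $\binom{2N}{N}4^{-N}\le1/\sqrt{3N}$, so
$$\Pr[|X|\le t]\le\frac{2t+1}{\sqrt{3N}}\le\frac\delta4.$$
If $|X|>t$, Chebyshev's inequality bounds the probability of a sign change by $8N\eta/t^2\le\delta/4$. Hence $\iota_\eta(f)\le\delta$.

**Hard stability.** Suppose $f$ is hardenable to radius $r\ge1$ outside $J$, where $|J|\le k$, with good set $G$. Set $w_i=1$ on $J$ and $w_i=1/r$ elsewhere, so that (6) holds.

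At least half of the addresses own at most $N$ features of $J$. For one of these addresses, $G^c$ has conditional probability at most $1/16$. Condition on that address, and redraw exactly $N$ of its features outside $J$.

The old and new count differences have correlation $1/2$, and their joint law depends only on $N$. By the central limit theorem, the probability that the label changes tends to $1/3$, the probability that two centered Gaussians with correlation $1/2$ have opposite signs. It is therefore at least $1/4$ for $N\ge N_0$. The argument of D.1, applied to the conditioned population, gives
$$\frac14\le\frac18+\frac N{r^2}.$$
Thus $r^2\le8N=16k\,2^{-\ell}$. □

### D.3. Proof of Theorem 5.4

(a) Repeat B.2, applying Lemma A.1 with $c_i=Lt$ for every $i$. By (3), the features with $s_i\le t$ contribute at most $\theta$ to the error. Each other feature contributes at most $v_is_i^2$, and these terms sum to $\Gamma(t)\le\theta$. So
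$$\mathbb E\|F-g\|^2\le(\sqrt3+\sqrt2)^2\theta\le10\theta,$$
and $\mu(G^c)\le80\theta\le2\varepsilon$. Every weight equals $4Lt\le Kt$, which gives the radius.

(b) Let $G_y$ be the masks in the good set with label $y$. As in (6), different sets $G_y$ are at Hamming distance greater than $r$. Using Hamming distance, define
$$u_y(\alpha)=\big(1-2\,\mathrm{dist}(\alpha,G_y)/r\big)_+.$$
At each mask, at most one $u_y$ is nonzero, and $u=F$ on $G$. Hence $\mathbb E\|F-u\|^2\le2\varepsilon'$ and $\|D_iu\|\le2\sqrt2/r\le3/r$.

Parseval's identity gives $s_i(u^{\le d})\le3/r$. So $s_i>6/r$ implies $s_i\le2s_i((F-u)^{\le d})$. Summing and applying (1) gives $\Gamma(6/r)\le8d\varepsilon'$. □

### D.4. Proof of Theorem 5.5

Use the low-degree algorithm of Linial et al. (1993). Estimate each $\widehat F(S)$ with $|S|\le d$ by the sample mean of $F\chi_S$ under $\mu$. There are at most $(n+1)^d$ such sets, and $\mathbb E\|F\chi_S\|^2=1$.

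Let $\tilde P$ be the resulting polynomial, projected onto the unit ball of $L^2(\mu)$. The projection cannot increase its distance to $F^{\le d}$. By Markov's inequality, $\mathbb E\|\tilde P-F^{\le d}\|^2\le\theta$ with probability at least $1-\zeta$. On this event, (5) and orthogonality give $\mathbb E\|F-\tilde P\|^2\le4\theta$.

(a) Apply Theorem 4.1 to $\tilde P$, taking $g$ to be the nearest $c$-Lipschitz function. The weights $w_i=4Ls_i(\tilde P)$ are explicit in the coefficients of $\tilde P$. Now $\mathbb E\|F-g\|^2\le9\theta$, so the argument of B.2 gives $\mu(G^c)\le72\theta\le2\varepsilon$.

(b) Outside a set of probability $32\theta=\varepsilon/2$, $\tilde P$ predicts $f$ with margin at least $1/2$. Write $D_T=\prod_{i\in T}D_i$, and define
$$A_i(\alpha)^2=\sum_{T\ni i}\|D_T\tilde P(\alpha)\|^2.$$
Only sets with $|T|\le d$ contribute, so this is computable in polynomial time.

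Let $S$ be a set of at most $r$ absent features. Each $i\in S$ lies in at most $r^{d-1}$ subsets of $S$ of size at most $d$. Expanding in the monotone basis around $\alpha$ and applying Cauchy–Schwarz gives
$$\|\tilde P(\alpha\vee\mathbf 1_S)-\tilde P(\alpha)\|=\Big\|\sum_{\emptyset\ne T\subseteq S}D_T\tilde P(\alpha)\Big\|\le r^{(d+1)/2}\max_{i\in S}A_i(\alpha).$$
The test accepts if the margin is at least $1/2$ and $r^{(d+1)/2}\max_{i\notin J_k}A_i(\alpha)<1/4$. By this inequality, it never accepts an unstable prediction.

It remains to bound the acceptance probability. Write $s_i=s_i(\tilde P)$. Parseval's identity gives
$$\mathbb EA_i^2=\sum_{S\ni i}\frac{\|\widehat{\tilde P}(S)\|^2}{v_i}\prod_{j\in S\setminus i}\Big(1+\frac1{v_j}\Big)\le B^{d-1}s_i^2.$$
Minkowski's inequality and (2) give $\mathbb EA_i^4\le B^{d-1}(\mathbb EA_i^2)^2\le B^{3d}s_i^4$. Since $\sum_is_i^2\le2d/p$, every $i\notin J_k$ has $s_i^2\le2d/(pk)$. Therefore
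$$\sum_{i\notin J_k}\mathbb EA_i^4\le\frac{4d^2B^{3d}}{p^2k}.$$
Outside a further set of probability $\varepsilon/2$, we thus have
$$\max_{i\notin J_k}A_i\le A:=\Big(\frac{8d^2B^{3d}}{p^2\varepsilon k}\Big)^{1/4}.$$
The test then accepts every $r<(4A)^{-2/(d+1)}=\kappa k^{1/(2d+2)}$. □
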